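# Block-Merge: The Reach of Training-Free Extrapolation for Linear Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra-Merge improves a language model without further training by moving a merged checkpoint along a line. We study how far any training-free method can go for a randomly initialized $m\times d$ linear layer, with $m$ large and $d/m$ bounded, trained on a quadratic loss for $T$ noisy gradient steps of size $\eta$. Let $\varepsilon$ be the accumulated noise relative to the size of the weights. Under isotropic Gaussian noise, affine merges with scalar coefficients improve the worst-case loss $1/(\eta T)$ by at most a polylogarithm of $1/\varepsilon$, as long as there are far fewer checkpoints than parameters. Matrix coefficients give a polynomial gain. When $d/m$ is bounded away from the integers, our method **Block-Merge** uses $\lceil d/m\rceil+2$ merged checkpoints, one ridge regression and no data to reach loss
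$$O\big(\varepsilon^{1/(\lceil d/m\rceil+1)}/(\eta T)\big)$$
for every input covariance. Under isotropic Gaussian noise, no procedure has a better worst-case rate, even if it sees every iterate. The upper bound allows arbitrary noise of size $\varepsilon$ and covers large-batch SGD on sub-Gaussian data. Its main ingredient is a short matrix recurrence for random block Krylov sequences, with coefficients bounded independently of eigenvalue gaps and of the condition number.

## 1 Introduction

Averaging checkpoints is a cheap way to improve a pre-training run (Izmailov et al., 2018; Kaddour, 2022; Li et al., 2025). Zhou et al. (2026) observed that consecutive averages lie close to a line. Their method, Extra-Merge, lowers the loss further by a line search beyond the last average. Saved weights therefore carry information about training that has not been done.

Their theory shows that PCA finds the direction of a single straight river. It does not say how much training can be skipped. With many slow directions, each needs its own extrapolation length, and these lengths depend on curvatures that were never recorded. This leaves a basic question:

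<p align="center"><i>How much future training can be recovered from saved weights alone, and which merge recovers it?</i></p>

We answer it for a randomly initialized linear layer with quadratic loss, constant step size, large width and bounded aspect ratio. The answer depends on the shape of the weight matrix, which Extra-Merge discards when it flattens the weights. The $m$ rows of the layer descend the same landscape from different starting points. A merge that mixes rows thus has $m$ trajectories to learn from.

Our contributions are the following.

- **A barrier for scalar merges.** Under isotropic Gaussian noise, affine combinations of far fewer than $md$ checkpoints gain at most a factor $O(\log^4(e/\varepsilon))$ in the worst case, even when tuned on the exact loss (Theorem 4.1).
- **A polynomial gain from a fixed number of checkpoints.** If an integer $\ell$ exceeds $d/m$ by a fixed margin, Block-Merge gains a factor of order $\varepsilon^{-1/(\ell+1)}$ from $\ell+2$ merged checkpoints. This holds for every spectrum and arbitrary noise of size $\varepsilon$ (Theorem 5.2).
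- **A matching limit for all procedures.** Under isotropic Gaussian noise, the exponent $1/(\lceil d/m\rceil+1)$ cannot be improved (Theorem 5.3). This determines the minimax rate at every fixed non-integer aspect ratio.
- **Minibatch SGD.** Consider least squares with sub-Gaussian data, batch size $B\gtrsim m+\log T$ and $d\le0.9m$. Three merged checkpoints reach, up to constants, the worst-case loss of a noise-free run that is $(B/(\eta(m+\log T)))^{1/4}$ times longer (Corollary 5.5).

## 2 Related Works

**Model Merging in Pre-training.** Meterez et al. (2026) analyze averaging as a substitute for learning-rate decay in linear regression. Wang et al. (2026) give a sharp small-step limit on reconstructing a run with weakened updates from its checkpoints. Wei et al. (2026) extrapolate rank-1 trajectories in post-training. On general smooth convex losses, Luner and Grimmer (2024) obtain a lower-order gain from scalar extrapolation. Matrix coefficients have been used to merge models trained on different tasks (Jin et al., 2023), including without data (Hameed et al., 2026). We use them to continue a single run.

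**Sequence Extrapolation and Block Krylov Methods.** The closest algorithm is regularized nonlinear acceleration (Scieur et al., 2016; 2017), which fits scalar coefficients by ridge regression on differences of iterates. Block-Merge combines that idea with the matrix coefficients of block extrapolation (Jbilou and Messaoudi, 2016) and adds a penalty on the displacement.

In exact arithmetic, block Krylov methods generically terminate in $\lceil d/m\rceil$ steps (O'Leary, 1980). The difficulty here is stability under noise. Conditioning bounds for random block Krylov matrices (Peng and Vempala, 2021; Chen et al., 2025) depend on eigenvalue separation, necessarily so, since these matrices can be singular. Theorem 4.2 bounds the recurrence coefficients even in that case. Our lower bound borrows the conditioning of a rotation-invariant random matrix on past queries from Simchowitz et al. (2018) and Braverman et al. (2020).

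## 3 Preliminaries

**Problem Setup.** We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. A layer $W\in\mathbb R^{m\times d}$ has excess loss and updates
$$\mathcal L(W)=\frac1d\|(W-W_\star)H^{1/2}\|_F^2,\qquad W_{t+1}=W_t-\eta(W_t-W_\star)H+\eta\xi_t .\tag{1}$$
This is multi-output least squares with input covariance $H$ and gradient error $\xi_t$. The pair $(H,W_\star)$ is deterministic and unknown, with $0\preceq\eta H\preceq I$. The eigenvalues of $H$ are $\lambda_1,\dots,\lambda_d$.

The entries of $W_0$ are i.i.d. $\mathcal N(0,1/m)$, and we put $X=W_0-W_\star$. For bounded $\|W_\star\|$ and no noise, the worst-case expected loss after $T$ steps is of order $1/(\eta T)$.

**Merged Checkpoints.** Fix an integer $\ell\ge1$, let $T=(\ell+2)\tau$, and store
$$M_k=\frac1\tau\sum_{t=k\tau}^{(k+1)\tau-1}W_t,\qquad k=0,\dots,\ell+1.$$
Put $P=(I-\eta H)^\tau$, $Q=I-P$ and $\Phi=\frac1\tau\sum_{t<\tau}(I-\eta H)^t$. Then
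$$M_k=W_\star+X\Phi P^k+E_k,\tag{2}$$
where $E_k$ is the average over window $k$ of the accumulated noise
$$N_t=\eta\sum_{s<t}\xi_s(I-\eta H)^{t-1-s}.$$
We write $D_k=M_{k+1}-M_k$.

**The Gaussian Model.** For the lower bounds, all entries of all $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $W_0$. This is the noise of Zhou et al. (2026), acting here in all directions. Its accumulated size is
$$\varepsilon_0=\eta\sigma\sqrt{mT}.$$

**Constants.** Fix a margin $\gamma\in(0,1)$ and a bound $\kappa\ge1$. Unless stated otherwise, $c,C>0$ depend only on $\ell,\gamma,\kappa$ and may change between occurrences.

## 4 Main Findings

### 4.1 Warmup: Three Noise-Free Checkpoints

Suppose that $\xi_t=0$, $H\succ0$ and $m\ge d$. Then $D_0=-X\Phi Q$ almost surely has full column rank, and $D_1=D_0P$. Three checkpoints determine the end of training:
$$P=D_0^+D_1,\qquad W_\star=M_0+D_0(I-P)^{-1}.$$

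A heuristic count suggests the general answer. About $\ell=\lceil d/m\rceil$ successive differences are needed for their rows to span $\mathbb R^d$, and one more to see how $P$ acts. A slow direction with $\eta\tau\lambda=z$ contributes about $z^{\ell+1}$ to the $(\ell+1)$-st difference. It should therefore be recoverable when $z^{\ell+1}$ exceeds the noise. Section 5 proves that this threshold is correct.

### 4.2 Scalar Coefficients Gain Only Logarithms

Uniform averages, exponential averages and every point on the Extra-Merge search line are affine combinations of the stored checkpoints.

**Theorem 4.1 (Barrier for scalar merges).** *Consider the Gaussian model with $0<\varepsilon_0\le1$, and let $\Lambda=\log(e/\varepsilon_0)$. Store $K$ checkpoints, each a fixed affine combination of $W_0,\dots,W_T$. Suppose that $d\ge C\Lambda^2$ and $md\ge CK\Lambda^3$. There is an instance with $W_\star=0$ on which, with probability at least $0.9$, every affine combination $W$ of the stored checkpoints satisfies*
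$$\mathcal L(W)\ge\frac{c}{\eta T\Lambda^4}.$$
*Here $c$ and $C$ are absolute constants.*

Proof in Appendix A. The bound holds for all coefficients simultaneously, so a perfect validation set does not help.

### 4.3 Matrix Trajectories Obey a Short, Stable Recurrence

A scalar polynomial that annihilates $n$ distinct eigenvalues has degree at least $n$. With matrix coefficients, degree about $n/m$ suffices, and the coefficients stay bounded.

**Theorem 4.2 (Gap-free matrix recurrence).** *Let $n\le(\ell-\gamma)m$ and let $S\succeq2I$ be a deterministic symmetric $n\times n$ matrix. Let $X\in\mathbb R^{m\times n}$ be the sum of a matrix with i.i.d. $\mathcal N(0,1/m)$ entries and a deterministic matrix of norm at most $\kappa$. With probability at least $1-Ce^{-cm}$, there are $\Gamma_1,\dots,\Gamma_\ell\in\mathbb R^{m\times m}$ such that*
$$X+\sum_{k=1}^{\ell}\Gamma_kXS^k=0,\qquad\|\Gamma_k\|\le C.$$

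Proof in Appendix B. The eigenvalues of $S$ may be repeated, tightly clustered, or spread over any number of scales.

## 5 Block-Merge

Block-Merge looks for such a recurrence in the checkpoints. It takes $M_0,\dots,M_{\ell+1}$ and one number $z\in(0,1]$. It uses no data, gradients or loss values.

**Step 1. Recurrence Estimation.** For $A=(A_0,\dots,A_{\ell-1})\in\mathbb R^{m\times\ell m}$, define a displacement and the velocity predicted at the displaced point:
$$\Delta(A)=\sum_{k<\ell}A_kD_k,\qquad V(A)=D_0+\sum_{k<\ell}A_k(D_{k+1}-D_k).$$
Solve the ridge regression
$$\hat A=\arg\min_A\ \|\Delta(A)\|_F^2+z^{-2}\|V(A)\|_F^2+z^{2\ell}\|A\|_F^2 .\tag{3}$$
This requires factoring one $\ell m\times\ell m$ matrix.

**Step 2. Extrapolation.** Return
$$\hat W=M_1+\sum_{k<\ell}\hat A_kD_{k+1}.$$

### 5.1 Theoretical Insight

We compare Block-Merge with longer training. Define
$$\bar{\mathcal L}(T')=\frac1d\sum_j\lambda_j\min\{1,(\eta\lambda_jT')^{-2}\}.$$
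For $\|W_\star\|\le\kappa$, this is within constant factors of the expected loss of the uniform average of a noise-free run of length $T'$. Indeed, the average of $(1-a)^t$ over $t<T'$ lies between $1/(1+aT')$ and $\min\{1,1/(aT')\}$.

**Assumption 5.1 (Shape and spectrum).** We have $d\le\kappa m$ and $\|W_\star\|\le\kappa$. At most $(\ell-\gamma)m$ eigenvalues of $H$ exceed $z/(\eta\tau)$.

The last condition holds for every $H$ when $d\le(\ell-\gamma)m$.

**Theorem 5.2 (Block-Merge extends the run by a factor $1/z$).** *Let $\varepsilon\in(0,1]$ and $z=\varepsilon^{1/(\ell+1)}$, and let Assumption 5.1 hold. With probability at least $1-Ce^{-cm}$ over $W_0$, the following is true. For every noise sequence such that*
$$\max_k\|E_k(I+\eta\tau H)^{1/2}\|\le\varepsilon,\tag{4}$$
*Block-Merge satisfies*
$$\mathcal L(\hat W)\le C\,\bar{\mathcal L}(\tau/z)+\frac{Cz^2}{d}\sum_j\min\Big\{\lambda_j,\frac1{\eta\tau}\Big\}.\tag{5}$$
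*In particular, $\mathcal L(\hat W)\le C\varepsilon^{1/(\ell+1)}/(\eta T)$.*

Proof in Appendix C. The noise may be biased and may depend on the trajectory. It can therefore absorb rounding and any departure from the quadratic model that respects (4).

The bound (5) adapts to the spectrum. If $\lambda_j=j^{-\alpha}$ with $\alpha>1$ and $\eta\tau\ge1$, both terms are $O_\alpha(d^{-1}(\eta\tau/z)^{-(1-1/\alpha)})$. This is the scaling law of noise-free training at time $\tau/z$, before the finite dimension cuts it off.

The next theorem shows that this horizon is the limit.

**Theorem 5.3 (No procedure reaches further).** *Consider the Gaussian model with $0<\varepsilon_0\le1$, $m\ge C$ and $(\ell-1+\gamma)m\le d\le\ell m$. Put $z_0=\varepsilon_0^{1/(\ell+1)}$. For every possibly randomized rule $\hat W(W_0,\dots,W_T)$, there is an instance with*
$$\|W_\star\|\le1,\qquad \tfrac13z_0I\preceq\eta TH\preceq z_0I,$$
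*on which $\mathcal L(\hat W)\ge cz_0/(\eta T)$ with probability at least $0.9$.*

Proof in Appendix D. On this instance the rule leaves a constant fraction of the initial loss. Noise-free training for $\omega T/z_0$ steps would leave a fraction at most $e^{-2\omega/3}$.

**Corollary 5.4 (The aspect-ratio law).** *Consider the Gaussian model with $(\ell-1+\gamma)m\le d\le(\ell-\gamma)m$, $m\ge C$ and $0<\varepsilon_0\le c$. The smallest loss that a function of the trajectory can guarantee with probability $0.9$, over all $0\preceq\eta H\preceq I$ and $\|W_\star\|\le1$, is*
$$\Theta\!\left(\frac{\varepsilon_0^{\,1/(\lceil d/m\rceil+1)}}{\eta T}\right).$$
*Block-Merge with $\varepsilon=C\varepsilon_0$ attains it.*

At an integer ratio $d=\ell m$, our bounds place the exponent between $1/(\ell+2)$ and $1/(\ell+1)$. It equals $1/(\ell+1)$ on the class of spectra with at least $\gamma m$ eigenvalues at most $z_0/(\eta T)$. For example, square layers with a fixed fraction of such flat directions have exponent $1/2$.

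**Corollary 5.5 (Minibatch SGD).** *Let $y=W_\star x+\zeta$, where $\mathbb Exx^\top=H\preceq I$ and $\mathbb E\zeta x^\top=0$. Assume that for all $u,v$,*
$$\|v^\top x\|_{\psi_2}\le\kappa|H^{1/2}v|,\qquad\|u^\top\zeta\|_{\psi_2}\le\kappa|u|.$$
*Run SGD on $\frac12|Wx-y|^2$ with $\eta\le1$ and fresh batches of size $B\ge C(m+\log T)$. Set*
$$\varepsilon=C\sqrt{\eta(m+\log T)/B},\qquad z=\varepsilon^{1/(\ell+1)}.$$
*Under Assumption 5.1, the bounds of Theorem 5.2 hold with probability at least $1-Ce^{-cm}$.*

Both corollaries are proved in Appendix E.

**Theoretical Implications for Hyperparameters.**

- **Number of checkpoints.** In the setting of Corollary 5.4, storing more than $\lceil d/m\rceil+2$ checkpoints does not improve the rate.
- **Merging window.** Averaging suppresses minibatch noise in sharp directions. This is why the noise level in Corollary 5.5 depends only logarithmically on $T$.
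- **Reach $1/z$.** This scalar takes the place of the Extra-Merge line search. An upper bound on the noise is enough to set it.

## 6 Conclusion and Future Works

For the linear layers studied here, matrix coefficients turn a polylogarithmic gain from extrapolation into a polynomial one. At non-integer aspect ratios and under Gaussian noise, the optimal exponent is determined by the shape of the layer.

The results are theoretical, and we have not tested Block-Merge on language models. The constants in the proofs deteriorate quickly with $\ell$ and $1/\gamma$. The exponent at integer ratios with unrestricted spectra remains open.

The analysis also uses a curvature that is shared by all rows and fixed in time, up to errors of size $\varepsilon$. It does not cover Adam, Muon or cross-entropy, and Hessian rotation can be substantial in large-step pre-training (arXiv:2612.40275). Two-sided Kronecker curvature is a natural next case.

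# Appendix

We use two standard Gaussian facts.

- **(G1)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
- **(G2)** Suppose $N$ independent Gaussians have standard deviations at least $s$. Their vector lies in any given ball of radius $\rho$ with probability at most $(\sqrt e\,\rho/(s\sqrt N))^N$. This is the maximal density times a bound on the volume of the ball.

## A Proof of Theorem 4.1: Barrier for Scalar Merges

Let $n=\lceil\log_2(16/\varepsilon_0)\rceil$, $L=4n^2$ and $u_i=i/(2L)$ for $1\le i\le L$. Let $H$ be diagonal with eigenvalues $u_i/(\eta T)$, each of multiplicity $d_i\ge d/(2L)$.

Every affine combination of the stored checkpoints has the form
$$W=W_0+\sum_{t<T}a_t(W_{t+1}-W_t),$$
where $a$ lies in a fixed subspace of dimension at most $K$. On the columns with eigenvalue $u/(\eta T)$, it equals $r(u)W_0+\eta\sum_sb_s\xi_s$, where
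$$r(u)=1-\frac uT\sum_ta_t\Big(1-\frac uT\Big)^t,\qquad b_s=a_s-\frac uT\sum_{t>s}a_t\Big(1-\frac uT\Big)^{t-1-s}.$$
The map $a\mapsto a-b$ has matrix entries at most $u/T$ in absolute value, so its norm is at most $1/2$. Hence $|b|\ge|a|/2$.

Each of the $md_i$ entries in block $i$ is the inner product of an independent standard Gaussian vector with $(r(u_i)/\sqrt m,\ \eta\sigma b)$. This coefficient vector ranges over a fixed subspace of dimension at most $K+1$. Our assumptions give $md_i\ge C(K+\log L)$. By (G1) and a union bound over blocks, with probability at least $0.9$ every such $W$ satisfies
$$\eta T\,\mathcal L(W)\ge\frac1{8L}\sum_{i=1}^Lu_i\Big(r(u_i)^2+\frac{\varepsilon_0^2|a|^2}{4T}\Big).\tag{6}$$

If $|a|^2\ge T/\varepsilon_0^2$, the right side is at least $1/128$ and we are done.

Otherwise $\sum_t|a_t|\le T/\varepsilon_0$, so $|r(u)|\le4/\varepsilon_0$ on the complex unit disc. By Cauchy's estimates, the degree-$n$ Taylor polynomial $p$ of $r$ is within $1/4$ of $r$ on $[0,1/2]$.

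Let $\mu=\max_{[0,1/2]}|p|$, so that $\mu\ge p(0)=1$. Markov's polynomial inequality gives $|p'|\le4n^2\mu$ on this interval. Every point of the interval is within $1/(8n^2)$ of some $u_i$. Thus some $u_i$ has $|p(u_i)|\ge1/2$, and hence $|r(u_i)|\ge1/4$. The right side of (6) is then at least $1/(256L^2)\ge c\Lambda^{-4}$. $\square$

## B Proof of Theorem 4.2: Gap-Free Matrix Recurrence

By (G1), $\|X\|\le C_1$ with probability at least $1-2e^{-m/2}$, for a suitable constant $C_1$. The matrix $X$ may have a large kernel. We first show that no $\ell$-dimensional Krylov subspace is close to lying in it.

**Lemma B.1.** *Let $K_v=[v,Sv,\dots,S^{\ell-1}v]$. With probability at least $1-Ce^{-cm}$, every $v\in\mathbb R^n$ satisfies*
$$\|XK_v\|_F\ge c\min_{|b|=1}|K_vb|.$$

*Proof.* By rotation invariance, take $S=\mathrm{diag}(s_1\le\dots\le s_n)$. We may assume that $K_v$ has rank $\ell$. Choose a basis $p_1,\dots,p_\ell$ of the polynomials of degree less than $\ell$ such that
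$$O=[p_1(S)v,\dots,p_\ell(S)v]$$
has orthonormal columns. Then $K_v=OR$, where $R$ has the same singular values as $K_v$. It suffices to show that $\|XO\|_F\ge c$ for every frame $O$ arising in this way.

*Structure of the frames.* The $p_k$ have no common zero, so $\omega=(\sum_kp_k^2)^{1/2}$ is positive on $\mathbb R$. Write
$$O_{jk}=y_jf_k(s_j),\qquad y_j=v_j\omega(s_j),\qquad f_k=p_k/\omega.$$
Then $\sum_kf_k^2=1$ and $|y|^2=\ell$. The function $\omega^3f_k'$ is a polynomial of degree at most $3\ell$. So $f_k$ has at most $4\ell$ monotone pieces, and its total variation is at most $8\ell$.

*A net.* Fix $t\in(0,1)$. Approximate the sequence $(f_k(s_j))_j$ by a step sequence as follows. Start at the nearest multiple of $t$. Keep that value until the error exceeds $t$, and then round again.

Each new rounding uses at least $t/2$ of the total variation, so there are at most $17\ell/t$ steps. The $\ell$ step sequences together have at most $(Cn/t)^{17\ell^2/t}$ possibilities.

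Approximate $y$ by a $t$-net of the ball of radius $\sqrt\ell$, of size at most $(3\sqrt\ell/t)^n$. The resulting approximation of $O$ has Frobenius error at most $t+\ell t\le2\ell t$.

Choose one actual frame for each approximation that occurs. This gives a deterministic $4\ell t$-net $\mathcal N$ of the frames, with
$$|\mathcal N|\le(3\sqrt\ell/t)^n(Cn/t)^{17\ell^2/t}.$$

*Union bound.* For a fixed frame, $XO$ has $m\ell$ independent Gaussian entries of variance $1/m$. By (G2),
$$\Pr\big[\|XO\|_F\le(4\ell C_1+1)t\big]\le(Ct)^{m\ell}.$$
Since $n\le(\ell-\gamma)m$, the sum over $\mathcal N$ is at most
$$(Ct^\gamma)^m(Cm/t)^{17\ell^2/t}.$$
For a small enough constant $t$, this is at most $Ce^{-m}$. Outside this event, and when $\|X\|\le C_1$, every frame has $\|XO\|_F\ge t$. $\square$

*Proof of Theorem 4.2.* Work on the event of Lemma B.1, with $\|X\|\le C_1$. Fix $v$ and put
$$\rho=\Big(\sum_{k=1}^\ell|XS^kv|^2\Big)^{1/2}.$$
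We claim that $|Xv|\le C\rho$.

Apply Lemma B.1 to $Sv$. It gives a real polynomial $p$ of degree less than $\ell$, with unit coefficient vector, such that $|Sp(S)v|\le C\rho$. Factor $p$ over its complex roots $r$:
$$p(s)=a\,g(s)\prod_{|r|<1}(s-r),\qquad g(s)=\prod_{|r|\ge1}(1-s/r).$$
Each linear factor has coefficients of absolute sum at most $2$. Hence $|a|\ge2^{-\ell}$, and the real polynomial $g$ has coefficients of absolute sum at most $2^\ell$.

For $s\ge2$ we have $|sp(s)|\ge|a||g(s)|$. It follows that $|g(S)v|\le C\rho$. Since $g(0)=1$,
$$|Xv|\le|Xg(S)v|+|X(g(S)-I)v|\le C\rho .$$

The claim shows that $(XS^kv)_{k=1}^\ell\mapsto-Xv$ is a well-defined linear map of norm at most $C$ on a subspace of $\mathbb R^{\ell m}$. Extend it by zero on the orthogonal complement. Its matrix is the required $(\Gamma_1,\dots,\Gamma_\ell)$. $\square$

## C Proof of Theorem 5.2: The Guarantee for Block-Merge

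**Identities.** Define
$$Y(A)=X-\sum_{k<\ell}A_kXP^kQ.$$
By (2), $D_k=-X\Phi P^kQ+E_{k+1}-E_k$. The matrices $\Phi,P,Q$ commute, so
$$\begin{aligned}\Delta(A)&=(Y(A)-X)\Phi+F_1,\\ V(A)&=-Y(A)\Phi Q+F_2,\\ M_1+\sum_{k<\ell}A_kD_{k+1}-W_\star&=Y(A)\Phi P+F_3.\end{aligned}\tag{7}$$
By (4), each error term satisfies
$$\|F_i(I+\eta\tau H)^{1/2}\|\le C\varepsilon(1+\|A\|).$$
This is at most $Cz$ whenever $\|A\|\le Cz^{-\ell}$.

**A good candidate.** Since $Q\preceq\eta\tau H$, at most $(\ell-\gamma)m$ eigenvalues of $Q$ exceed $z$. Apply Theorem 4.2 on the span of their eigenvectors, with $S=2Q/z$. If there are none, take $\Gamma_k=0$. By (G1), we may also assume $\|X\|\le C$ on all of $\mathbb R^d$. These events depend only on $W_0$.

The matrix
$$Y_\star=X+\sum_{k=1}^\ell\Gamma_kX(2Q/z)^k$$
vanishes on that span. On the orthogonal complement we have $Q\preceq zI$. Therefore $\|Y_\star\|\le C$ and $\|Y_\star Q\|\le Cz$.

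Expanding $Q^k=(I-P)^{k-1}Q$ shows that $Y_\star=Y(A_\star)$ for some $A_\star$ with $\|A_\star\|\le Cz^{-\ell}$. Put
$$\Psi(A)=[\,\Delta(A),\ z^{-1}V(A),\ z^\ell A\,].$$
By (7), $\|\Psi(A_\star)\|\le C$.

**The fitted coefficients are as good.** The map $\Psi$ has the form $\Psi(A)=\Psi(0)+AZ$, and (3) minimizes its Frobenius norm. The normal equations are $\Psi(\hat A)Z^\top=0$. They give
$$\Psi(A_\star)\Psi(A_\star)^\top=\Psi(\hat A)\Psi(\hat A)^\top+(A_\star-\hat A)ZZ^\top(A_\star-\hat A)^\top .$$
Thus $\|\Psi(\hat A)\|\le C$ in operator norm. In particular $\|\hat A\|\le Cz^{-\ell}$, and the first two lines of (7) yield
$$\|Y(\hat A)\Phi\|\le C,\qquad\|Y(\hat A)\Phi Q\|\le Cz.\tag{8}$$

**The loss.** Let $e_j$ be an orthonormal eigenbasis of $H$. Let $p_j,q_j$ be the corresponding eigenvalues of $P,Q$, and put $h_j=\eta\tau\lambda_j$. Since $p_j\le e^{-h_j}$,
$$h_jp_j\le1-e^{-h_j}\le q_j.$$
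So (8) gives $|Y(\hat A)\Phi Pe_j|\le C\min\{1,z/h_j\}$. The last line of (7) then gives
$$|(\hat W-W_\star)e_j|^2\le C\min\Big\{1,\frac{z^2}{h_j^2}\Big\}+\frac{Cz^2}{1+h_j}.$$
Multiplying by $\lambda_j/d$ and summing proves (5). The final claim follows from $\min\{h,z^2/h\}\le z$ and $T=(\ell+2)\tau$. $\square$

## D Proof of Theorem 5.3: The Limit for All Procedures

We first show that $\ell$ terms of a random block Krylov sequence do not predict the next one. We then show that the noisy trajectory reveals little more than $\ell$ such terms.

Let $J=2I+G/3$. Here $G$ is a symmetric $d\times d$ matrix whose upper-triangular entries are independent centered Gaussians, of variance $1/d$ off the diagonal and $2/d$ on it.

**Lemma D.1.** *Suppose $(\ell-1+\gamma)m\le d\le\ell m$. Let $U_0\in\mathbb R^{m\times d}$ have i.i.d. $\mathcal N(0,1/m)$ entries independent of $J$, and put $U_k=U_0J^k$. For every $\beta>0$ there is $\rho=\rho(\beta,\ell,\gamma)>0$ such that, for all large $m$, every randomized function $\hat U$ of $U_0,\dots,U_{\ell-1}$ satisfies*
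$$\Pr\big[\|\hat U-U_\ell\|_F\le\rho\sqrt m\big]\le e^{-\beta m^2}.$$

*Proof.* Let $\mathcal V_k$ be the row span of $U_0,\dots,U_k$, with $\mathcal V_{-1}=\{0\}$. Let $\mathcal F_k$ be generated by $U_0$ and the action of $J$ on $\mathcal V_{k-1}$. It determines $U_0,\dots,U_k$.

Put $\Pi_0=I$. For $k\le\ell-2$, choose $\mathcal F_k$-measurable orthonormal bases $O_k$ of $\mathcal V_k\ominus\mathcal V_{k-1}$ and $\Pi_{k+1}$ of $\mathcal V_k^\perp$. Put $R_k=U_k\Pi_k$.

*Conditional structure.* Given $\mathcal F_k$, the matrix $\Pi_k^\top G\Pi_k$ is a centered symmetric Gaussian matrix with the original entry variances. This follows by induction. By rotation invariance, its three distinct blocks in the basis $(O_k,\Pi_{k+1})$ are independent. Passing to $\mathcal F_{k+1}$ reveals only the two blocks that involve $O_k$.

Since $J\mathcal V_{k-1}\subseteq\mathcal V_k$, for $k\le\ell-2$ we have
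$$R_{k+1}=(U_kO_k)\,Z_{k+1},\qquad Z_{k+1}=O_k^\top J\Pi_{k+1}.\tag{9}$$
Inductively, $R_k$ has rank $m$ almost surely for these $k$. So $U_kO_k$ is an $m\times m$ matrix with the singular values of $R_k$. Given $\mathcal F_k$, the factor $Z_{k+1}$ has size $m\times(d-(k+1)m)$ and i.i.d. $\mathcal N(0,1/(9d))$ entries.

*Many singular values survive.* Call the number of singular values that are at least $t$ the $t$-rank of a matrix. We use the following bound of Szarek (1991). For an $n\times n$ standard Gaussian matrix and $1\le s\le n/2$, the $s$-th smallest singular value is at most $ts/\sqrt n$ with probability at most $(Ct)^{s^2}$, where $C$ is absolute.

Take $s=\lceil\gamma m/(4\ell)\rceil$. Apply this bound to a largest square submatrix of each of $U_0,Z_1,\dots,Z_{\ell-1}$. Except with probability $\ell(Ct)^{s^2}$, each of these matrices has $t$-rank at least its smaller dimension minus $s$.

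Suppose an $m\times m$ matrix has $t_1$-rank at least $m-s_1$, and a second matrix with $m$ rows has $t_2$-rank at least $r$. Intersecting subspaces shows that their product has $t_1t_2$-rank at least $r-s_1$. By (9), the $t^\ell$-rank $r$ of $R_{\ell-1}$ therefore satisfies
$$r\ge d-(\ell-1)m-\ell s\ge\gamma m/2 .$$
This event is $\mathcal F_{\ell-1}$-measurable.

*The next term is spread out.* We have
$$U_\ell\Pi_{\ell-1}=(\text{an }\mathcal F_{\ell-1}\text{-measurable matrix})+\tfrac13R_{\ell-1}\,\Pi_{\ell-1}^\top G\Pi_{\ell-1}.$$
Write this matrix in the singular bases of $R_{\ell-1}$. Given $\mathcal F_{\ell-1}$, its entries with indices $i\le j\le r$ are independent Gaussians with standard deviation at least $t^\ell/(3\sqrt d)$. There are at least $cm^2$ of them.

By (G2), the probability in the lemma is at most
$$\ell(Ct)^{s^2}+(C\rho/t^\ell)^{cm^2}.$$
Choose $t$ small, and then $\rho$ small. $\square$

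*Proof of Theorem 5.3.*

**A random instance.** Draw $J$ conditioned on $I\preceq J\preceq3I$, and set
$$H=\frac{z_0}{\eta T}J^{-1}.$$
Independently draw $W_\star$ with i.i.d. $\mathcal N(0,a^2/m)$ entries, where $a=1/(4\sqrt\ell)$, conditioned on $\|W_\star\|\le1$. For large $m$, each conditioning event has probability at least $1/2$. The instance is independent of $W_0$ and of the noise.

Put $U_k=XJ^{k-\ell}$, so that $U_\ell=X$. Let $\mathbb P$ be the joint law of $(W_0,J,U_0,W_1,\dots,W_T)$.

The conditional mean of $W_{t+1}-W_t$ is
$$-\eta X(I-\eta H)^tH-\eta N_tH=\sum_{k\ge1}\binom t{k-1}\Big(-\frac{z_0}T\Big)^kXJ^{-k}-\eta N_tH .\tag{10}$$
Let $b_t$ be the sum of the terms with $k\le\ell$. It is a fixed linear combination of $U_0,\dots,U_{\ell-1}$.

The terms with $k>\ell$ have total Frobenius norm at most $ez_0^{\ell+1}\|X\|_F/T$. Also,
$$\mathbb E\|X\|_F^2\le Cd,\qquad\mathbb E\|N_t\|_F^2\le\varepsilon_0^2d,\qquad\|\eta H\|\le1/T.$$
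Hence (10) differs from $b_t$ by at most $C\varepsilon_0^2d/T^2$ in expected squared Frobenius norm.

**A reference law.** Under $\mathbb P_0$, draw $(J,U_0)$ as in Lemma D.1, independently of $W_0$. Set $U_k=U_0J^k$ and run
$$W_{t+1}=W_t+b_t+\eta\xi_t.$$
We bound $\mathrm{KL}(\mathbb P\|\mathbb P_0)$ by the chain rule.

- The pair $(W_0,J)$ contributes at most $\log2$.
- Given $(W_0,J)$, the density ratio of $U_0=(W_0-W_\star)J^{-\ell}$ is at most $2(3^\ell/a)^{md}\exp(m\|U_0\|_F^2/2)$. Since $\|U_0\|_F\le\|X\|_F$, this contributes at most $Cmd$.
- The $T$ Gaussian transitions contribute at most $T\cdot C\varepsilon_0^2d/(T^2\eta^2\sigma^2)=Cmd$.

Thus $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le Cm^2$.

**Conclusion.** Let $F$ be the event
$$\|W_0-\hat W-U_0J^\ell\|_F\le\rho\sqrt m.$$
Under $\mathbb P_0$, the matrix $W_0-\hat W$ is a randomized function of $U_0,\dots,U_{\ell-1}$. Lemma D.1 gives $\mathbb P_0(F)\le e^{-\beta m^2}$. By data processing for relative entropy,
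$$\mathbb P(F)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{\beta m^2}\le0.1$$
for a large enough constant $\beta$.

Under $\mathbb P$, the complement of $F$ says that $\|\hat W-W_\star\|_F^2>\rho^2m$. On it,
$$\mathcal L(\hat W)\ge\frac{\rho^2z_0}{3\ell\,\eta T}.$$
This has probability at least $0.9$ on average over instances, and hence for some instance. $\square$

## E Proofs of Corollaries 5.4 and 5.5: Noise After Merging

Write $E_k=\eta\sum_s\xi_sF_{k,s}(H)$, where $F_{k,s}(\lambda)$ is the average over window $k$ of $\mathbf 1_{t>s}(1-\eta\lambda)^{t-1-s}$. With $h=\eta\tau\lambda$, geometric sums give
$$0\le F_{k,s}\le\min\{1,1/h\},\qquad\sum_sF_{k,s}\le(\ell+2)\tau\min\{1,1/h\}.$$
Consequently,
$$(1+h)\sum_sF_{k,s}^2\le C\tau,\qquad\eta\lambda(1+h)\sum_sF_{k,s}^2\le C.\tag{11}$$

**Gaussian noise.** By (11), the rows of $E_k(I+\eta\tau H)^{1/2}$ are i.i.d. centered Gaussians with covariance at most $C\eta^2\sigma^2\tau I$. By (G1), condition (4) holds with $\varepsilon=C\varepsilon_0$, except with probability $Ce^{-cm}$. Theorem 5.2 with $\kappa=\ell$ and Theorem 5.3 now give Corollary 5.4. $\square$

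**Minibatch noise.** Put $X_t=W_t-W_\star$. SGD has the form (1) with
$$\xi_t=\frac1B\sum_{i=1}^B(\zeta_i-X_tx_i)x_i^\top+X_tH,$$
which has conditional mean zero. Choose $C_1$ so that $\|X\|\le C_1$ except with probability $2e^{-m/2}$. Let $\tilde\xi_t=\xi_t$ if $\max_{s\le t}\|X_s\|\le C_1+1$, and let $\tilde\xi_t=0$ otherwise.

A product of two sub-Gaussian variables is sub-exponential. So for unit $u$ and $|H^{1/2}v|\le cB$,
$$\mathbb E\big[\exp(u^\top\tilde\xi_tv)\mid\text{past}\big]\le\exp\big(C|H^{1/2}v|^2/B\big).\tag{12}$$

Let $f_s$ be deterministic functions with $\eta\lambda\sum_sf_s(\lambda)^2\le C$ on the spectrum of $H$. For unit $v$, the vectors $v_s=\eta f_s(H)v$ satisfy $\sum_s|H^{1/2}v_s|^2\le C\eta$.

For $w\le cB$, apply (12) successively to the vectors $\sqrt{Bw/\eta}\,v_s$. Chernoff's bound gives
$$\Pr\Big[\sum_su^\top\tilde\xi_sv_s>C\sqrt{\eta w/B}\Big]\le e^{-w}.$$
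Take $w=C(m+\log T)$, and take a union bound over $1/4$-nets of the two unit spheres. Except with probability $e^{-m}/T$,
$$\Big\|\eta\sum_s\tilde\xi_sf_s(H)\Big\|\le C\sqrt{\eta(m+\log T)/B}=\varepsilon .\tag{13}$$
The assumption on $B$, with a large enough constant, ensures both $w\le cB$ and $\varepsilon\le1$.

Apply (13) first with $f_s=\mathbf 1_{s<t}(1-\eta\lambda)^{t-1-s}$, for every $t\le T$. On the event $\|X\|\le C_1$, induction gives $\|X_t\|\le C_1+1$ and $\tilde\xi_t=\xi_t$ throughout the run.

Then apply (13) with $f_s=(1+h)^{1/2}F_{k,s}$, which (11) permits. This proves (4) with probability at least $1-Ce^{-cm}$, and Theorem 5.2 gives Corollary 5.5. $\square$
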